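# Lower Bounds for Wasserstein Robust Fair Classification: Convex Conservative Approximations and Efficient Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Nguyen and Hanasusanto enforce equal opportunity over a type-∞ Wasserstein ball with two models: a mixed binary program that certifies fairness, and a convex hinge model that scales. We ask how far these advantages can be combined. We take features in a unit cube of $\mathbb R^d$, the ∞-norm cost, and trusted labels and attributes. The radius $\rho$ and tolerance $\eta$ are small, and $d$ is at least polynomial in $1/\rho$ and $\log(1/\eta)$.

First, we consider all data-independent models that replace the indicators in the fairness constraint by convex and concave bounds. Their classifiers may be nonlinear and randomized, and need only be robust at radius $\rho/2$. We prove that $d^{\Theta(\rho^{-1}\log(1/\eta))}$ variables are necessary and sufficient for such a model to admit a useful classifier whenever an accurate linear classifier meets tolerance $\eta/2$ at radius $\rho$.

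Second, we construct instances on which every classifier is exactly fair before perturbation, the Bayes classifier is known and nearly optimally robust, and an accurate linear classifier has zero worst-case unfairness. A statistical query algorithm still needs $d^{\Omega(\min\{1/\rho,\,1/\eta^2\})}$ queries or inverse precision to meet the tolerance while noticeably beating a coin flip. Assuming that learning with errors is hard, no polynomial-time learner solves all such instances.

## 1. Introduction

Classifiers that screen loan or job applicants are trained on one population and applied to another. A rule that treats two groups equally in training may therefore fail to do so in use.

Fairness can be imposed by modifying the data, by adjusting a fitted score, or by constraining the training problem. Without distribution shift, the second route loses nothing once the conditional law of the label and the sensitive attribute is known. The best classifier satisfying equal opportunity is then a threshold rule [13, 19].

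Wang, Nguyen and Hanasusanto [27] take the third route and allow for shift. They train a linear classifier whose true positive rates in two groups differ by at most $\eta$ under every distribution in a type-∞ Wasserstein ball of radius $\rho$. Their $\varepsilon$-distributionally robust fairness-aware classification model ($\varepsilon$-DRFC) certifies this requirement, but uses binary variables for every sample. Their hinge model (HDRFC) is convex, but its unfairness measure is never below one, so it gives no useful bound for the linear classifier. It is natural to seek a better convex bound, perhaps with more variables or richer classifiers, or else a different efficient algorithm. We prove limits on both options.

Convex fairness relaxations are studied in [10, 28], and Lohaus et al. [18] show that several of them accept unfair classifiers. We study what is lost by any relaxation that is conservative in the spirit of Nemirovski and Shapiro [20]. The closest size bounds concern convex surrogates for the error of halfspaces [5], approximation by linear spaces of functions [16, 24], and convex programs with bounded losses [11]. Our bound concerns the feasible set of the fairness constraint, whatever the objective. It assumes no bound on losses or coefficients, and the classifier may depend arbitrarily on the variables. Its low-degree step follows the idea behind Sherstov's pattern matrix method [24].

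Fairness and robustness can each be computationally hard. Woodworth et al. [29] derive hardness of fair learning from agnostic learning, and Huang and Juba [14] prove hardness of auditing subgroups. Robust accuracy can be intractable when ordinary accuracy is easy [4, 6]. For linear outputs and ∞-norm perturbations, robust agnostic learning has exponent $\Theta(1/\rho^2)$ in $d$ under Gap-ETH [8]. On the positive side, Lange and Vasilyan [17] learn classifiers with thin boundaries under subgaussian log-concave marginals.

In our second family of instances, nominal fairness and near-optimal robust accuracy are both available without any data. Only the robust fairness constraint of [27] is hard to meet. The construction adapts the hidden periodic structure used in [3, 9, 12, 26].

**Contributions.** We establish three results.

- **Optimal size of convex conservative approximations:** For small $\rho$ and $\eta$, polynomially large $d$, and a factor-two slack in radius and tolerance, the required number of variables is $d^{\Theta(\rho^{-1}\log(1/\eta))}$. Below this size, there is an instance on which every feasible classifier is almost a coin flip, although $\varepsilon$-DRFC has small error.
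- **Hardness with a known Bayes classifier:** Adding uninformative features to a one-feature problem with identical groups can make robust fairness almost free for $\varepsilon$-DRFC. Statistical query algorithms of limited cost gain essentially nothing over post-processing the original feature. This gives the exponent $\Omega(\min\{1/\rho,1/\eta^2\})$.
- **General learners:** We reduce learning with errors to the same task. This gives a conditional barrier for arbitrary polynomial-time algorithms.

Section 2 defines the models. Section 3 determines the size of convex approximations. Sections 4 and 5 treat statistical query algorithms and general learners. Two auxiliary proofs appear in Appendix A.

**Notations.** The feature vector is $X\in[-\frac12,\frac12]^d$, the attribute is $A\in\{0,1\}$, and the label is $Y\in\{-1,1\}$. We write $\mathbb E_{a1}$ for expectation given $A=a$ and $Y=1$, and $\mathbb I$ for an indicator. The projection onto $[0,1]$ is denoted by $\operatorname{clip}$. A distribution has *identical groups* if $A$ is a fair coin independent of $(X,Y)$.

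## 2. Robustly Fair Classifiers and Their Convex Approximations

A *classifier* is a Borel function $f:\mathbb R^d\to[0,1]$ giving the probability of a positive decision. It is *linear* if $f(x)=\mathbb I(w^\top x+b\ge0)$. Let $f^r(x)$ and $f_r(x)$ be the supremum and infimum of $f(x+z)$ over $\|z\|_\infty\le r$. Both functions are universally measurable.

**Definition 2.1 (Worst-case error and unfairness).** For a distribution $\mathbb P$ and a radius $r\ge0$, set
$$
\mathsf R_r(f,\mathbb P)=\mathbb E\big[\mathbb I(Y=-1)f^r(X)+\mathbb I(Y=1)(1-f_r(X))\big],
$$
$$
\mathsf U_r(f,\mathbb P)=\max_{a\ne a'}\big\{\mathbb E_{a1}[f^r(X)]-\mathbb E_{a'1}[f_r(X)]\big\}.
$$

These are the worst-case values over the type-∞ Wasserstein ball around $\mathbb P$ when labels and attributes cannot be moved, as in [27, Section 3]. With identical groups, every classifier satisfies equal opportunity under $\mathbb P$ itself, and
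$$
\mathsf U_r(f,\mathbb P)=\mathbb E[f^r(X)-f_r(X)\mid Y=1]. \tag{1}
$$

The $\varepsilon$-DRFC model minimizes $\mathsf R_\rho$ subject to $\mathsf U_\rho\le\eta$ over linear classifiers, with an additional score margin $\varepsilon$. This margin does not affect our examples. Say that $(w,b)$ *clears* $x$ if
$$|w^\top x+b|\ge\rho\|w\|_1+\rho/2 .$$
Multiplying $(w,b)$ by $2\varepsilon/\rho$ provides the margin at every cleared point. Our estimates for the linear classifiers in the examples count every uncleared point as a loss, so they hold for $\varepsilon$-DRFC with any $\varepsilon>0$.

**Definition 2.2 (Convex conservative approximation).** An approximation of radius $r$ and size $D$ consists of a convex set $\Theta\subseteq\mathbb R^D$, classifiers $(f_\theta)_{\theta\in\Theta}$, and real functions $u(\theta,x)$ and $\ell(\theta,x)$, all chosen independently of the data. The functions are measurable in $x$, with $u$ convex and $\ell$ concave in $\theta$, and
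$$
\ell(\theta,x)\le f_\theta(x+z)\le u(\theta,x)\qquad\text{whenever }\|z\|_\infty\le r .
$$
We call $\theta$ *feasible* for $(\mathbb P,\eta)$ if
$$
\max_{a\ne a'}\big\{\mathbb E_{a1}[u(\theta,X)]-\mathbb E_{a'1}[\ell(\theta,X)]\big\}\le\eta. \tag{2}
$$

Constraint (2) is convex and implies $\mathsf U_r(f_\theta,\mathbb P)\le\eta$. Shared auxiliary variables belong to $\theta$. Auxiliary variables attached to one sample are not counted, because minimizing them out preserves convexity. The definition allows any fixed finite-dimensional feature map, and places no limit on the cost of evaluating $u$ and $\ell$.

The hinge model fits this definition once its score is read as a probability.

**Proposition 2.3 (Hinge model).** The HDRFC constraint with radius $r$ and tolerance $\zeta$ is constraint (2), with $\eta=(\zeta-1)/2$, for an approximation of size $d+1$. Its classifiers are $f_{w,b}(x)=\operatorname{clip}\big((1+w^\top x+b)/2\big)$.

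*Proof.* See Appendix A. ∎

For example, the value $\zeta=1.1$ used in [27] certifies worst-case unfairness $0.05$ for this randomized rule.

## 3. The Size of Convex Conservative Approximations

Our first theorem shows that a small approximation excludes every useful classifier on some instance.

**Theorem 3.1 (Size lower bound).** Let $c=10^{-5}$, $\rho\in(0,c]$, $\eta\in(0,\frac12]$ and $\nu\in(0,\frac12)$. Put $m=\lceil2\rho^{-2}\ln(4/\eta)\rceil$ and assume $d\ge m^4$. There is a finite family of distributions $\mathbb P_S$ with identical groups that has the following properties.

1. For every $S$, some linear classifier has $\mathsf R_\rho\le\nu+\eta/2$ and $\mathsf U_\rho\le\eta/2$ under $\mathbb P_S$.
2. For every approximation of radius $r\ge\rho/2$ and size $D\le d^{\,c\ln(1/\eta)/\rho}$, there is an $S$ such that every $\theta$ feasible for $(\mathbb P_S,\eta)$ satisfies
$$
\mathsf R_0(f_\theta,\mathbb P_S)\ge\frac12-\frac{38\,\eta^{1/3}}{\nu}.
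$$

The second statement concerns the unperturbed error of every feasible classifier, so no choice of objective avoids it. A matching construction follows from polynomial approximation, in the manner of [23].

**Proposition 3.2 (Size upper bound).** Let $0\le r<\rho\le\frac12$ and $\delta\in(0,\frac12)$. There is an approximation of radius $r$ and size at most $(d+1)^k$, where $k=O(\log(1/\delta)/(\rho-r))$, with the following property. For every $\mathbb P$ and every linear classifier $h$, some $\theta$ is feasible for $(\mathbb P,\mathsf U_\rho(h,\mathbb P)+2\delta)$ and satisfies $\mathsf R_r(f_\theta,\mathbb P)\le\mathsf R_\rho(h,\mathbb P)+\delta$.

*Proof.* See Appendix A. ∎

Taking $\nu=1/20$ in the theorem, and $r=\rho/2$ and $\delta=\eta/4$ in the proposition, gives the optimal exponent.

**Corollary 3.3 (Optimal size).** Consider approximations of radius $\rho/2$ whose feasible set at tolerance $\eta$ contains a classifier of error at most $0.4$ whenever some linear classifier has $\mathsf R_\rho\le0.1$ and $\mathsf U_\rho\le\eta/2$. Let $D^\star$ be their least size. If $\rho$ and $\eta$ are below a universal constant and $d\ge m^4$, then
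$$
\log D^\star=\Theta\!\left(\frac{\log(1/\eta)\,\log d}{\rho}\right).
$$

The rest of this section proves Theorem 3.1. Feasibility squeezes the classifier between a convex and a concave function, which makes it almost affine in $\theta$. Its acceptance rate along a hidden direction is then almost a polynomial of low degree. Robustness forces this polynomial to be flat on both sides of a narrow gap, and such a polynomial cannot rise much across the gap.

Let $S$ range over the $m$-element subsets of $\{1,\dots,d\}$. For $|t|\le\frac12$, let $\mu_{S,t}$ be the measure on the cube with density $\prod_{j\in S}(1+2tx_j)$, and write $\mathbb E_{S,t}$ for its expectation. We need three lemmas.

**Lemma 3.4 (Coupling).** The measures $\mu_{S,t}$ and $\mu_{S,t'}$ can be coupled so that $\|X-X'\|_\infty\le|t-t'|/2$.

*Proof.* A coordinate in $S$ has distribution function $z+\frac12+t(z^2-\frac14)$. Replacing $t$ by $t'$ changes this function by at most $|t-t'|/4$. Its slope is at least $\frac12$, so each quantile moves by at most $|t-t'|/2$. Couple the quantiles independently in each coordinate. ∎

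**Lemma 3.5 (Low-degree approximation).** Suppose $d\ge\max\{m^4,16\}$ and $|g|\le B$. For each integer $k\ge0$, there are polynomials $P_{S,g}$ of degree at most $k$ and numbers $e_S(g)\ge0$ such that
$$
\sup_{|t|\le1/2}\big|\mathbb E_{S,t}[g]-P_{S,g}(t)\big|\le e_S(g),
\qquad
\operatorname{avg}_S e_S(g)\le2B\,d^{-(k+1)/4}.
$$

*Proof.* The functions $\chi_I(x)=\prod_{j\in I}\sqrt{12}\,x_j$ are orthonormal under the uniform measure. Let $\hat g(I)$ be the corresponding coefficients of $g$. Expanding the density gives
$$
\mathbb E_{S,t}[g]=\sum_{I\subseteq S}(t/\sqrt3)^{|I|}\,\hat g(I).
$$
Let $P_{S,g}$ collect the terms with $|I|\le k$, and put $e_S(g)=\sum_{I\subseteq S,\,|I|>k}|\hat g(I)|$.

A fixed set of size $j\le m$ lies in a random $S$ with probability $\binom mj/\binom dj\le(m/d)^j$. The Cauchy–Schwarz and Bessel inequalities give $\sum_{|I|=j}|\hat g(I)|\le B\binom dj^{1/2}$. Sets of size $j$ therefore contribute at most
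$$
B\binom mj\binom dj^{-1/2}\le B\,(m^2/d)^{j/2}\le B\,d^{-j/4}
$$
to the average. Summing over $j>k$ proves the claim. ∎

**Lemma 3.6 (Extrapolation).** Let $\rho\le1/192$ and let $k\ge2$ be even. There is a symmetric, finitely supported probability measure $\omega$ on $\{24\rho\le|t|\le\frac14\}$ such that every polynomial $q$ of degree at most $k$ satisfies
$$
|q(0)|\le e^{192\rho k}\int|q|\,d\omega .
$$

*Proof.* Let $C$ be the Chebyshev polynomial of degree $k/2$ for the interval $[(24\rho)^2,\frac1{16}]$. It alternates between $\pm1$ at points $y_0<\dots<y_{k/2}$ of that interval. Lagrange interpolation gives $\tilde q(0)=\sum_j\lambda_j\tilde q(y_j)$ for every polynomial $\tilde q$ of degree at most $k/2$.

The weights $\lambda_j=\prod_{i\ne j}y_i/(y_i-y_j)$ alternate in sign, so $\sum_j|\lambda_j|=|C(0)|$. The standard Chebyshev polynomial of degree $n$ is at most $(x+\sqrt{x^2-1})^n$ for $x\ge1$. Hence
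$$
\sum_j|\lambda_j|\le\left(\frac{1+96\rho}{1-96\rho}\right)^{k/2}\le(1+384\rho)^{k/2}\le e^{192\rho k}.
$$
Give each of $\pm\sqrt{y_j}$ mass proportional to $|\lambda_j|$, and apply the interpolation formula to the polynomial defined by $\tilde q(t^2)=(q(t)+q(-t))/2$. ∎

*Proof of Theorem 3.1.* Put $L=\ln(1/\eta)/\rho$, and let $k$ be the largest even integer not exceeding $L/576$. Since $L\ge10^5\ln2$, we have $k\ge2$. Moreover,
$$
e^{192\rho k}\le\eta^{-1/3},
\qquad
\frac{6(D+1)^2}{\eta^2}\le24\,d^{2cL}e^{2\rho L}\le d^{1+4cL}\le d^{(k+1)/4}. \tag{3}
$$

*The instances.* Let $\pi_0$ be uniform on $\{\pm12\rho\}$. Let $\pi_1$ be the law of $t+j\rho$, where $t\sim\omega$ and $j$ is independent and uniform on $\{-12,\dots,12\}$. The mixture
$$\pi=(1-\eta^{1/3})\pi_0+\eta^{1/3}\pi_1$$
is symmetric and supported on $12\rho\le|t|\le\frac14+12\rho$.

To sample from $\mathbb P_S$, draw $t\sim\pi$ and set $Y=\operatorname{sgn}t$, flipped independently with probability $\nu$. With probability $1-\eta/4$, draw $X\sim\mu_{S,t}$. Otherwise draw $X\sim\mu_{S',t}$ for a uniformly random $S'$. Let $A$ be an independent fair coin.

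Write $\mu_S=\int\mu_{S,t}\,d\pi(t)$ and $\bar\mu=\operatorname{avg}_S\mu_S$. The feature law is then $(1-\eta/4)\mu_S+(\eta/4)\bar\mu$.

*The linear classifier.* Take the score $m^{-1}\sum_{j\in S}x_j$, whose weight vector has 1-norm one. Its mean under $\mu_{S,t}$ is $t/6$, and $|t|/6\ge2\rho$. By Hoeffding's inequality, the score times $\operatorname{sgn}t$ is below $3\rho/2$ with probability at most $e^{-m\rho^2/2}\le\eta/4$. Conditionally on $(t,A,Y)$, the classifier therefore clears $X$ and predicts $\operatorname{sgn}t$ with probability at least $1-\eta/2$. Together with (1), this proves the first statement.

*Linearization.* Suppose the second statement fails. For each $S$, choose a feasible $\theta_S$ that violates its conclusion. Put
$$f_S=f_{\theta_S},\qquad G_S(x)=u(\theta_S,x)-\ell(\theta_S,x)\ge0 .$$
Feasibility gives $\mathbb E[G_S\mid Y=1]\le\eta$ under $\mathbb P_S$. Since $\mathbb P_S(Y=1\mid X)\ge\nu$ and $\mathbb P_S(Y=1)=\frac12$, we obtain $\mathbb E[G_S]\le\eta/(2\nu)$. Consequently,
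$$
\int G_S\,d\mu_S\le\frac\eta\nu,\qquad\int G_S\,d\bar\mu\le\frac2\nu. \tag{4}
$$

Among the points $\theta_S$, choose vertices $\theta_{S_0},\dots,\theta_{S_{D'}}$ of a simplex of maximum volume in their affine hull, where $D'\le D$. Write each $\theta_S$ as an affine combination $\sum_ic_{S,i}\theta_{S_i}$. By Cramer's rule, $|c_{S,i}|$ is a ratio of simplex volumes, so $|c_{S,i}|\le1$.

If a finite concave function lies below a finite convex function on a convex set, some affine function lies between them [22, Theorem 31.1]. Apply this to $\ell(\cdot,x)$ and $u(\cdot,x)$, and evaluate the affine function at the vertices. It follows that, for every $x$, the finite system
$$
\ell(\theta_S,x)\le\sum_ic_{S,i}\,p_i(x)\le u(\theta_S,x)\qquad\text{for all }S
$$
has a solution $(p_i(x))_i$. Choose the solution of least Euclidean norm. It depends continuously on the bounds in the system, so it is measurable in $x$. Since $f_S(x)$ lies in the same interval,
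$$
\Big|f_S-\sum_ic_{S,i}p_i\Big|\le G_S,
\qquad\text{and in particular}\qquad|p_i|\le1+G_{S_i}. \tag{5}
$$

*Truncation and choice of $S$.* Let $W=\sum_i|p_i|$ and $B=3(D+1)/\eta$. By (4) and (5), $\int W\,d\bar\mu\le3(D+1)/\nu$. Markov's inequality gives $\bar\mu(W>B)\le\eta/\nu$.

Put $g_i=p_i\,\mathbb I(W\le B)$. Lemma 3.5 and (3) yield
$$
\operatorname{avg}_S\sum_ie_S(g_i)\le2(D+1)B\,d^{-(k+1)/4}\le\eta .
$$
We can therefore fix an $S$ with $\mu_S(W>B)+\sum_ie_S(g_i)\le2\eta/\nu$. For this $S$, define
$$
F(t)=\mathbb E_{S,t}[f_S],\qquad P(t)=\sum_ic_{S,i}P_{S,g_i}(t),
$$
$$
\Delta(t)=\mathbb E_{S,t}\big[G_S+\mathbb I(W>B)\big]+\sum_ie_S(g_i).
$$
The polynomial $P$ has degree at most $k$. By (5), $|f_S-\sum_ic_{S,i}g_i|\le G_S+\mathbb I(W>B)$. Using also (4), we get
$$
|F(t)-P(t)|\le\Delta(t),\qquad\int\Delta\,d\pi\le\frac{3\eta}\nu. \tag{6}
$$

*Flatness.* By Lemma 3.4 and $r\ge\rho/2$, both $F(t+\rho)$ and $F(t-\rho)$ lie between $\mathbb E_{S,t}[\ell(\theta_S,X)]$ and $\mathbb E_{S,t}[u(\theta_S,X)]$. On the support of $\pi$, we thus have
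$$
|F(t+\rho)-F(t-\rho)|\le\Delta(t). \tag{7}
$$
Let $q(t)=P(t+12\rho)-P(t-12\rho)$. For $t$ in the support of $\omega$, apply (6) at $t\pm12\rho$, and apply (7) at $t+j\rho$ for odd $|j|\le11$. This gives
$$|q(t)|\le\sum_{j=-12}^{12}\Delta(t+j\rho).$$
Lemma 3.6 and (3) now imply $|q(0)|\le25\eta^{-1/3}\int\Delta\,d\pi_1$. Since $2/(1-\eta^{1/3})\le25\eta^{-2/3}$, another use of (6) gives
$$
\begin{aligned}
|F(12\rho)-F(-12\rho)|
&\le2\int\Delta\,d\pi_0+25\eta^{-1/3}\int\Delta\,d\pi_1\\
&\le25\eta^{-2/3}\int\Delta\,d\pi\le\frac{75\,\eta^{1/3}}\nu .
\end{aligned}
$$

*The error.* We have $\frac12-\mathsf R_0(f_S,\mathbb P_S)=(1-2\nu)\,\mathbb E[\operatorname{sgn}(t)f_S(X)]$. On the mixture component with $t\sim\pi_0$ and $X\sim\mu_{S,t}$, the last expectation equals $\frac12(F(12\rho)-F(-12\rho))$. The other components have total mass at most $\eta^{1/3}+\eta/4$, and on each of them the expectation is at most $\frac12$ by symmetry of $t$. Therefore
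$$
\frac12-\mathsf R_0(f_S,\mathbb P_S)\le\frac{75\,\eta^{1/3}}{2\nu}+\frac{\eta^{1/3}}2+\frac\eta8\le\frac{38\,\eta^{1/3}}\nu ,
$$
contrary to the choice of $\theta_S$. ∎

These instances defeat convex certification, but the correlations $\mathbb E[YX_j]$ reveal $S$ to other methods. We next construct instances that also defeat adaptive and nonconvex methods.

## 4. Hardness with a Known Bayes Classifier

A *statistical query* algorithm [15] adaptively submits functions $\phi(X,A,Y)\in[-1,1]$ and receives their expectations up to an error $\tau$. It must succeed for all valid answers. We place no limit on its computation or on the form of its output classifier.

Fix a *base law* for $(T,Y)$ in which the labels are equally likely and $T\in[-\frac12,\frac12]$ has density at most $\kappa$. Let $\mathbb P_\varnothing$ have identical groups and features $X=(T,Z)$, where $Z$ is independent of $(T,Y)$ and uniform on $[-\frac12,\frac12]^{d-1}$.

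Choose an integer $1\le m\le\min\{d-1,\,1/(16\rho)\}$. Let $\psi(v)=-1$ if $v$ is within $\frac14$ of an integer, and $\psi(v)=1$ otherwise. For each $m$-element set $S$ of coordinates of $Z$, define a new distribution $\mathbb P_S$ by
$$
\psi_S(t,z)=\psi\Big(\frac t{8\rho}+\sum_{j\in S}z_j\Big),\qquad d\mathbb P_S=(1+\psi_S)\,d\mathbb P_\varnothing. \tag{8}
$$

**Proposition 4.1 (Hidden fair classifier).** Each $\mathbb P_S$ is a distribution with identical groups. Under it, $(T,Y)$ has the base law and $Y$ is independent of $X$ given $T$. Some linear classifier $h_S$ satisfies
$$
\mathsf U_\rho(h_S,\mathbb P_S)=0,\qquad\mathsf R_\rho(h_S,\mathbb P_S)\le\Pr(Y\ne\operatorname{sgn}T)+5\kappa\rho\sqrt m .
$$

*Proof.* The function $\psi$ has period one and mean zero, so $\psi_S$ integrates to zero over any coordinate in $S$. The density in (8) depends only on the features. These two facts give the distributional claims.

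Let $h_S$ have score $t+8\rho\sum_{j\in S}z_j$. Its weight vector has 1-norm $1+8\rho m\le\frac32$. Under $\mathbb P_S$, the absolute score exceeds $2\rho$ almost surely, so $h_S$ clears almost every point. Its worst-case unfairness is therefore zero by (1), and its worst-case error equals its unperturbed error.

The score and $T$ can differ in sign only if $T$ lies between $0$ and $-8\rho\sum_{j\in S}Z_j$. Under $\mathbb P_\varnothing$ this has probability at most $8\kappa\rho\sqrt{m/12}$. Under $\mathbb P_S$ the probability is at most twice as large. ∎

The best performance available from the original feature is
$$
V_r(\eta)=\inf\big\{\mathsf R_r(g,\mathbb P_\varnothing):\ g\text{ depends only on }t,\ \ \mathsf U_r(g,\mathbb P_\varnothing)\le\eta\big\}.
$$
An algorithm that knows the base law can approach this value on every $\mathbb P_S$ without a query. Improving on it is expensive.

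**Theorem 4.2 (Optimality of post-processing).** Let $r\ge0$, $\eta\in(0,1]$ and $\gamma>0$. Suppose a randomized algorithm makes at most $K$ queries of precision $\tau$ and, for every $S$, returns with probability at least $\frac23$ a classifier $f$ with
$$
\mathsf U_r(f,\mathbb P_S)\le\eta,\qquad\mathsf R_r(f,\mathbb P_S)\le V_r(\eta)-\gamma .
$$
Then
$$
\frac K{\tau^2}\ge\frac23\binom{d-1}m-\frac{11}{\eta^2\gamma^2}.
$$

The gap between $V_r(\eta)$ and the error of $h_S$ can be almost $\frac12$. To see this, fix $\nu\in(0,\frac1{10}]$ and $\rho\le\nu^2/9$, and set
$$
\sigma=\frac{6\rho\sqrt m}\nu\le\frac12,\qquad\eta_m=\frac{\nu^3}{4\sqrt m}. \tag{9}
$$
The *noisy threshold law* has $T$ uniform on $[-\sigma,\sigma]$ and $Y=\operatorname{sgn}T$, flipped independently with probability $\nu$.

**Corollary 4.3 (Separation).** For the noisy threshold law, the following statements hold.

1. Under every $\mathbb P_S$, all classifiers satisfy equal opportunity. The Bayes classifier is $\mathbb I(t\ge0)$, with $\mathsf R_0=\nu$ and $\mathsf R_\rho\le\nu+\nu/(6\sqrt m)$.
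2. Under every $\mathbb P_S$, some linear classifier has $\mathsf U_\rho=0$ and $\mathsf R_\rho\le2\nu$.
3. An algorithm that attains $\mathsf U_{\rho/2}\le\eta_m$ and $\mathsf R_{\rho/2}\le\frac12-2\nu$ on every $\mathbb P_S$, with probability at least $\frac23$, satisfies
$$
\frac K{\tau^2}\ge\frac23\binom{d-1}m-\frac{176\,m}{\nu^8}.
$$

For a prescribed tolerance $\eta\le\nu^3/4$, take $m=\lfloor\min\{1/(16\rho),\,\nu^6/(16\eta^2)\}\rfloor$, so that $\eta\le\eta_m$. For fixed $\nu$ and sufficiently large $d>m^2$, the bound becomes
$$K/\tau^2\ge d^{\Omega(\min\{1/\rho,\;1/\eta^2\})}.$$

**Remark 4.4 (Sample size).** The obstacle is computational. Under $\mathbb P_S$, the function $\psi_S$ always equals one. By the orthogonality proved below, every other $\psi_{S'}$ equals one with probability $\frac12$. Exhaustive search therefore identifies $S$ from $O(m\log d)$ samples.

The corollary requires an estimate of $V_{\rho/2}$. We state it in a form that will also serve in Section 5. Put $J=\lceil\sigma/\rho\rceil\le8\sqrt m/\nu$ and $\lambda=\sigma/(2J)\le\rho/2$. Let $\Lambda(t)$ count the indices $j\in\{1,\dots,J\}$ with $t+(2j-1)\lambda\in[0,\sigma]$, and define
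$$
\Gamma_f(t,z)=\operatorname{sgn}(t)f(t,z)-\Lambda(t)\big[f(t+\lambda,z)-f(t-\lambda,z)\big].
$$

**Lemma 4.5 (Telescoping).** Suppose $\mathbb P$ has identical groups, $(T,Y)$ has the noisy threshold law, and $Y$ is independent of $X=(T,Z)$ given $T$. If $\mathsf U_{\rho/2}(f,\mathbb P)\le\eta_m$, then
$$
\tfrac12-\mathsf R_0(f,\mathbb P)\le(1-2\nu)\big(\mathbb E[\Gamma_f]+\nu\big).
$$
If $Z$ is independent of $T$, then $\mathbb E[\Gamma_f]=0$ for every classifier $f$.

*Proof.* We have $\frac12-\mathsf R_0(f,\mathbb P)=(1-2\nu)\mathbb E[\operatorname{sgn}(T)f(X)]$. Since $0\le\Lambda\le J$ and $\mathbb P(Y=1\mid X)\ge\nu$, equation (1) gives
$$
\mathbb E[\operatorname{sgn}(T)f(X)]-\mathbb E[\Gamma_f]\le J\,\mathbb E[f^{\rho/2}-f_{\rho/2}]\le\frac{J\eta_m}{2\nu}\le\nu .
$$
For the second claim, fix $z$ and substitute $v=t+(2j-1)\lambda$ in the $j$th term of $\Lambda$. Then
$$
\begin{aligned}
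\int_{-\sigma}^{\sigma}\Lambda(t)\big[f(t+\lambda,z)-f(t-\lambda,z)\big]dt
&=\sum_{j=1}^J\int_0^\sigma\big[f(v-(2j-2)\lambda,z)-f(v-2j\lambda,z)\big]dv\\
&=\int_0^\sigma\big[f(v,z)-f(v-\sigma,z)\big]dv .
\end{aligned}
$$
The last expression equals $\int_{-\sigma}^\sigma\operatorname{sgn}(t)f(t,z)\,dt$. ∎

*Proof of Theorem 4.2.* We use the orthogonality argument of [1, 25]. If $S\ne S'$, integrating over a coordinate in $S\setminus S'$ shows that $\mathbb E_\varnothing[\psi_S\psi_{S'}]=0$. Since $\psi_S^2=1$, Bessel's inequality gives, for every bounded $\phi$,
$$
\sum_S\big(\mathbb E_S[\phi]-\mathbb E_\varnothing[\phi]\big)^2\le\mathbb E_\varnothing[\phi^2]. \tag{10}
$$

For each $S$, let the oracle answer $\mathbb E_\varnothing[\phi]$ whenever that answer is valid. Fix the algorithm's random seed, and let $f$ be its output when all answers are $\mathbb E_\varnothing[\phi]$. By (10), the algorithm has this same run for all but $K/\tau^2$ sets $S$.

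The quantity $\mathsf R_r(f,\cdot)$ is the expectation of a function with values in $[0,1]$. By (1), $\mathsf U_r(f,\cdot)$ is the expectation of $2\,\mathbb I(Y=1)(f^r-f_r)$, whose second moment is at most $2$. By (10), all but $9/\gamma^2+2/(\eta\gamma)^2\le11/(\eta\gamma)^2$ sets $S$ satisfy
$$
\mathsf R_r(f,\mathbb P_\varnothing)\le\mathsf R_r(f,\mathbb P_S)+\gamma/3,\qquad
\mathsf U_r(f,\mathbb P_\varnothing)\le\mathsf U_r(f,\mathbb P_S)+\eta\gamma .
$$

Suppose the algorithm succeeds on a set $S$ outside both exceptional collections. Let $g(t)=\mathbb E_\varnothing[f(t,Z)]$. A supremum of averages is at most the average of the suprema, and the reverse holds for infima. Under $\mathbb P_\varnothing$, we therefore have
$$\mathsf R_r(g)\le V_r(\eta)-2\gamma/3,\qquad\mathsf U_r(g)\le(1+\gamma)\eta .$$
The classifier $(g+\gamma/2)/(1+\gamma)$ then has worst-case unfairness at most $\eta$. Its worst-case error is $(\mathsf R_r(g)+\gamma/2)/(1+\gamma)<V_r(\eta)$, which contradicts the definition of $V_r(\eta)$.

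Each seed thus succeeds on at most $K/\tau^2+11/(\eta\gamma)^2$ sets. Averaging over the seed proves the theorem. ∎

*Proof of Corollary 4.3.* The first two statements follow from Proposition 4.1 with $\kappa=1/(2\sigma)$, and from $\Pr(|T|\le\rho)=\rho/\sigma$. Lemma 4.5, applied to $\mathbb P_\varnothing$, gives $V_{\rho/2}(\eta_m)\ge\frac12-\nu$. The third statement is then Theorem 4.2 with $\gamma=\nu$. ∎

## 5. Training with General Algorithms

Construction (8) resembles learning with errors (LWE) [21], and this gives a barrier for algorithms that inspect individual samples.

We use the following decision problem, with modulus $Q\ge8m$. One receives independent pairs $(v,v_0)\in\mathbb Z_Q^{d-2}\times\mathbb Z_Q$ with $v$ uniform. In the *uniform case*, $v_0$ is uniform and independent of $v$. In the *planted case*, $v_0=s^\top v+e \bmod Q$. Here $s\in\{-1,0,1\}^{d-2}$ is fixed with at most $m-1$ nonzero entries, and $e$ is independent noise with $|e|\le Q/8$. We count real arithmetic and uniform random draws at unit cost.

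**Theorem 5.1 (Reduction from LWE).** Keep the parameters of Corollary 4.3. Let $\mathcal P$ consist of the distributions as in Lemma 4.5 under which some linear classifier has $\mathsf U_\rho=0$ and $\mathsf R_\rho\le2\nu$.

Suppose that, for every $\mathbb P\in\mathcal P$, a learner uses $N$ samples and returns with probability at least $\frac23$ a classifier with $\mathsf U_{\rho/2}\le\eta_m$ and $\mathsf R_0\le\frac12-2\nu$. Then the two LWE cases can be distinguished with advantage at least $\frac12$ from $N+O(m/\nu^4)$ pairs. The test uses one run of the learner, $O(m/\nu^4)$ decisions of its classifier, and $O(d)$ further operations per pair.

*Proof.* For each pair, draw $(T,Y)$ from the noisy threshold law and an independent fair coin $A$. Draw independent variables $\xi_0,\dots,\xi_{d-2}$, uniform on $[-\frac12,\frac12)$. Set
$$
Z_j=\frac{v_j+\xi_j}Q\quad(1\le j\le d-2),\qquad
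Z_{d-1}=\frac12-\frac{v_0+\xi_0}Q-\frac T{8\rho},
$$
with all values reduced modulo one into $[-\frac12,\frac12)$. In both cases, the resulting distribution is as in Lemma 4.5. In the uniform case $Z$ is independent of $T$, so $\mathbb E[\Gamma_f]=0$ for every $f$.

In the planted case, put $H=\sum_{j\le d-2}s_jZ_j$. Then
$$
\frac T{8\rho}+H+Z_{d-1}\equiv\frac12+\frac{\sum_js_j\xi_j-\xi_0-e}Q\pmod 1 .
$$
The last fraction has absolute value at most $m/(2Q)+\frac18<\frac14$. The score $T+8\rho(H+Z_{d-1})$ therefore exceeds $2\rho$ in absolute value. Its weight vector has 1-norm at most $\frac32$, so it clears almost every point.

This score differs in sign from $T$ only if $T$ lies in an interval of length at most $8\rho(|H|+1)$ determined by $H$. The variable $H$ is independent of $T$, and $\mathbb E|H|\le\sqrt{m/12}$. The probability of a sign difference is thus at most
$$
\frac{8\rho\,(\sqrt{m/12}+1)}{2\sigma}\le\nu .
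$$
Hence the distribution belongs to $\mathcal P$. By Lemma 4.5, a successful output $f$ has $\mathbb E[\Gamma_f]\ge\nu$.

Run the learner, and answer "uniform" if it returns no classifier within its time bound. Otherwise, on each fresh sample, use three decisions of $f$ to form an unbiased estimate of $\Gamma_f$. This estimate is bounded in absolute value by $J+1$. Average $\lceil80(J+1)^2/\nu^2\rceil$ estimates, and answer "planted" if the average exceeds $\nu/2$.

By Chebyshev's inequality, this answer has probability at most $\frac1{20}$ in the uniform case. In the planted case it has probability at least $\frac23\cdot\frac{19}{20}$. ∎

Fix $\nu$ and take $m=d-1$ and $\rho=1/(16m)$, which allows all binary secrets. A learner and classifier running in time polynomial in $d$, $1/\rho$ and $1/\eta$ would then solve this form of LWE in polynomial time. Binary-secret LWE is known to be as hard as standard LWE after adjusting the dimension and noise rate [2]. Gaussian noise of inverse-polynomial rate exceeds $Q/8$ with negligible probability.

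## 6. Concluding remarks

A better convex bound cannot close the gap between the two models of [27] at modest size. With a factor-two slack in radius and tolerance, convex conservative approximations need $d^{\Theta(\rho^{-1}\log(1/\eta))}$ variables. The robust fairness constraint is also a source of hardness in its own right: it remains hard for statistical query algorithms, and conditionally for all efficient learners, when the groups are identical and the Bayes classifier is known.

These are worst-case results with unoptimized constants, so they do not conflict with the good empirical performance reported for the hinge model. Proposition 3.2 counts variables and makes no claim about running time. We do not determine the optimal statistical query exponent for fixed $\eta$ as $\rho\to0$, and we do not treat ambiguity sets that flip labels or attributes.

## Appendix A. Auxiliary Proofs

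*Proof of Proposition 2.3.* For $\theta=(w,b)$, take
$$
u=\tfrac12\max\{0,\,1+w^\top x+b+r\|w\|_1\},\qquad
\ell=1-\tfrac12\max\{0,\,1-w^\top x-b+r\|w\|_1\}.
$$
These functions are convex and concave in $\theta$, respectively. They bound $f_{w,b}$ on the ball around $x$, because $\min\{1,v\}\le\operatorname{clip}(v)\le\max\{0,v\}$.

The worst-case hinge unfairness in [27, Section 4] is
$$\max_{a\ne a'}\big\{\mathbb E_{a1}[2u]+\mathbb E_{a'1}[2(1-\ell)]-1\big\}.$$
This equals one plus twice the left side of (2). ∎

*Proof of Proposition 3.2.* We use the following standard fact [7]. For $\alpha,\delta\in(0,\frac12)$, there is a polynomial $\Phi$ of degree $O(\log(1/\delta)/\alpha)$ that maps $[-1,1]$ into $[0,1]$, is at most $\delta$ on $[-1,-\alpha]$, and is at least $1-\delta$ on $[\alpha,1]$. Take $\alpha=(\rho-r)/2$, and let $k$ be the degree of $\Phi$.

Let $\Theta$ be the space of polynomials $p$ of degree at most $k$ on $\mathbb R^d$. Its dimension is at most $(d+1)^k$. Set
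$$
f_p=\operatorname{clip}(p),\qquad
u(p,x)=\max\Big\{0,\max_{\|z\|_\infty\le r}p(x+z)\Big\},\qquad
\ell(p,x)=\min\Big\{1,\min_{\|z\|_\infty\le r}p(x+z)\Big\}.
$$
This is an approximation of radius $r$.

Let $h$ be linear. If $h$ is constant on the $\rho$-neighborhood of the cube, let $p$ be that constant. Otherwise normalize $\|w\|_1=1$, which forces $|b|\le1$, and put $p(x)=\Phi((w^\top x+b)/2)$. The argument of $\Phi$ lies in $[-1,1]$ throughout that neighborhood, so $u\le1$ and $\ell\ge0$ on the cube.

If $h^\rho(x)=0$, the score is below $-(\rho-r)$ on the $r$-ball around $x$, so $u(p,x)\le\delta$. If $h_\rho(x)=1$, the score is at least $\rho-r$ on that ball, so $\ell(p,x)\ge1-\delta$. On the cube we therefore have
$$u\le h^\rho+\delta,\qquad\ell\ge h_\rho-\delta .$$
Taking expectations gives both claims. ∎
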